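# A randomized multilevel penalty-duality algorithm for monotone elliptic systems, with matching lower bounds for systems with many components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lumped piecewise linear approximations $A(u)+\phi(u)\ni f$ of second order elliptic systems with $q$ components, on a shape regular mesh with $N$ vertices in $\mathbb R^d$. The operator $A$ is coercive but need not be symmetric, and $\phi$ is an arbitrary maximal monotone operator of $\mathbb R^q$ at each vertex. In general there is neither an energy nor a maximum principle.

For $d\ge3$, a randomized algorithm reduces the root mean square error by a factor $\varepsilon$ with an expected number $O(\sqrt\kappa\,N\log(1/\varepsilon))$ of nonlinear solves at single vertices. Here $\kappa$ is controlled by the ellipticity ratio and the cell Péclet number. The bound is independent of $\phi$, of $q$ and of the global Péclet number. For fixed $q$ and $\kappa$, and after preprocessing the mesh, the total expected work is $O(N\log(1/\varepsilon))$ on quasi-uniform and algebraically graded meshes. On quasi-uniform plane meshes, the two bounds are multiplied by $\sqrt{\log N}$ and $\log^2N$ respectively.

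On fine quasi-uniform meshes, for $\kappa$ above a fixed constant and $q$ sufficiently large, we prove that these numbers of nonlinear solves are optimal up to a constant, including the factor $\sqrt{\log N}$.

## 1. - INTRODUCTION

This report is concerned with the cost of solving finite element approximations of

$$Au+\phi(x,u)\ni f\quad\text{in }\Omega\subset\mathbb R^d,\qquad u:\Omega\to\mathbb R^q, \tag{1.1}$$

with boundary conditions, where

- $A$ is a coercive second order operator, which may contain a strong convection term,
- $\phi(x,\cdot)$ is maximal monotone, with no condition of smoothness or growth, and is not assumed to be a gradient.

CHAN-GLOWINSKI [1] treated the scalar case. They made the nonlinearity diagonal by numerical integration and then compared iterative methods. Their gradient and Newton methods require some smoothness of $\phi$. Their relaxation, alternating direction and penalty-duality methods do not, because these use $\phi$ only through equations $ry+\phi_i(y)\ni z$ at single vertices. We call the solution of one such equation a *nodal solve*.

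The methods of the second group slow down as the mesh size $h$ decreases. For the Laplacian, alternating directions with the best constant parameter are guaranteed to gain one digit in $O(N/h)$ nodal solves (LIONS-MERCIER [1], GISELSSON-BOYD [1]). We ask how many nodal solves are really needed, and whether a method can be insensitive to both $\phi$ and $h$.

In Section 2 we state the discrete problem and its hypotheses (H1)-(H3), which define a condition number $\kappa$.

In Section 3 we describe a penalty-duality algorithm. It works on a randomly chosen set of vertices and spreads each correction by a preconditioner. The sets and the preconditioner are built in Section 4.

In Section 5 we prove the main result, Theorem 5.1, for arbitrary shape regular meshes. On a quasi-uniform mesh, the expected number of nodal solves per digit is at most a constant times

$$\sqrt\kappa\,N\quad(d\ge3),\qquad\qquad\sqrt{\kappa\log N}\;N\quad(d=2). \tag{1.2}$$

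For fixed $q$ and $\kappa$, and after preprocessing, the remaining work per digit is $O(N)$ and $O(N\log^2N)$ respectively.

In Section 6 we show that no algorithm, deterministic or randomized, improves on (1.2) uniformly in $q$, once $N$ and $\kappa$ exceed fixed constants. Thus a bounded number of sweeps per digit, uniformly in $\phi$ and $q$, is possible in space and impossible in the plane.

For multigrid and domain decomposition methods with non-smooth nonlinearities we refer to TAI [1], GRÄSER-KORNHUBER [1], BADEA [1], PARK [1] and the recent preprint [SC]. These analyses rest on the minimization of an energy. The cost-optimal method of BECKER et al. [1] uses an energy and local Lipschitz bounds. Robust preconditioners for variational inequalities are studied in PAPADOPOULOS-BRUBECK [1]. On general graphs, nearly linear time is known for symmetric scalar obstacle problems (CHEN-PENG-WANG [1]) and for linear directed Laplacian systems (COHEN et al. [1]). We know of no earlier bound $N\log^{O(1)}N$, uniform in $\phi$, for systems whose nonlinearity is not a gradient.

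Several of our tools are borrowed.

- Random selection replaces a largest eigenvalue by a trace in STROHMER-VERSHYNIN [1] and, together with a tree data structure, in KELNER et al. [1].
- Our estimate for a nodal solve is of the type used by DEFAZIO [1]. The device of performing such steps only rarely comes from MISHCHENKO et al. [1]; see also CONDAT-RICHTÁRIK [1].
- The preconditioner is that of BRAMBLE-PASCIAK-XU [1], placed on auxiliary grids as in GRASEDYCK-WANG-XU [1]. Lemma 4.1 is a variant of the stability theorem in OSWALD [1].
- The lower bound adapts the chain constructions of ARJEVANI-SHAMIR [1] and WOODWORTH-SREBRO [1].

## 2. - A CLASS OF DISCRETE MONOTONE ELLIPTIC SYSTEMS

### 2.1. The mesh

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedron. We may suppose that $\overline\Omega\subset[0,1)^d$. Consider a conforming, shape regular simplicial mesh with vertices $x_1,\dots,x_N$. **Constants $c,C>0$ depend only on $\Omega$ and on the shape regularity.**

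Each vertex belongs to at most $C$ simplices, and these have comparable diameters. Its distance to any other vertex is at least $c$ times these diameters. (This follows from the gradient bound for its basis function, since the inner and Euclidean distances of $\Omega$ are equivalent.) We can therefore fix numbers $h_i=2^{-k_i}$, $k_i\in\mathbb N$, comparable with the diameters of the simplices at $x_i$, such that

$$\text{the balls }B_i=B(x_i,2\sqrt d\,h_i)\text{ are pairwise disjoint.} \tag{2.1}$$

We put

$$w_i=h_i^{d-2},\qquad J=1+\max_ik_i,\qquad \mu=\frac1N\sum_T\ln^+\frac1{N|T|},$$

where $T$ runs over the simplices.

**Remark 2.1 :** We always have $\mu\le CJ$. Moreover $\mu=\int_\Omega\theta\ln^+\theta$, where $\theta=1/(N|T|)$ on $T$. Hence $\mu$ is bounded on quasi-uniform families. It is also bounded on algebraically graded families, by which we mean that $\theta$ is bounded in $L^s(\Omega)$ for some $s>1$. On quasi-uniform families $J$ is of order $\log N$.

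### 2.2. Formulation of the problem

Let $I\subset\{1,\dots,N\}$ be the non-empty set of free vertices. Let $V_h$ be the space of continuous, piecewise linear, $\mathbb R^q$-valued functions vanishing at the other vertices. We identify $v\in V_h$ with $(v_i)_{i\in I}$, denote its $H^1(\Omega)$ norm by $\|v\|_1$, and write

$$\langle g,v\rangle=\sum_{i\in I}g_i\cdot v_i,\qquad\langle g,g'\rangle_*=\sum_{i\in I}w_i^{-1}g_i\cdot g_i',\qquad\|g\|_*^2=\langle g,g\rangle_*.$$

The problem is

$$(P_h)\qquad\text{Find }u\in V_h\text{ such that }\ A_i(u)+\phi_i(u_i)\ni f_i\quad\forall i\in I.$$

Each $\phi_i$ is a maximal monotone operator of $\mathbb R^q$, possibly multivalued. The quadrature weights are included in $\phi_i$.

The map $A=(A_i)_{i\in I}$ may be nonlinear. We assume, for known numbers $0<\nu\le L$ and all $v,v'\in V_h$:

- **(H1)** $A_i(v)$ depends only on the values of $v$ at $x_i$ and at its neighbours.
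- **(H2)** $\langle A(v)-A(v'),v-v'\rangle\ge\nu\|v-v'\|_1^2$.
- **(H3)** $\|A(v)-A(v')\|_*^2\le L\,\langle A(v)-A(v'),v-v'\rangle$.

Then $A$ is Lipschitz continuous and strongly monotone, so $(P_h)$ has a unique solution $u$ (BREZIS [1]). We define

$$\kappa=L/\nu,\qquad \lambda^*=f-A(u),\qquad\mathcal E(v)=\langle A(v)-A(u),v-u\rangle.$$

Thus $\lambda_i^*\in\phi_i(u_i)$ and $\mathcal E(v)\ge\nu\|v-u\|_1^2$.

**Example 2.1 :** Let $I$ consist of the interior vertices and let

$$\langle Av,z\rangle=a(v,z)+\int_\Omega(\beta\cdot\nabla v)\cdot z\,dx .$$

Here $\beta\in L^\infty(\Omega)^d$ is divergence free. The bilinear form $a$ is that of a second order differential operator, symmetric or not, and satisfies $a(v,v)\ge\alpha\|v\|_1^2$ and $|a(v,z)|\le\alpha'\|v\|_1\|z\|_1$ on $H_0^1(\Omega)^q$.

The convection term is skew-symmetric. Hence (H2) holds with $\nu=\alpha$, and $\mathcal E(v)=a(v-u,v-u)$.

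Let $h_T=\operatorname{diam}T$, and let $\mathrm{Pe}_h=\max_Th_T\|\beta\|_{L^\infty(T)}/\alpha$ be the cell Péclet number. From

$$\|z\|_1^2+\sum_Th_T^{-2}\|z\|_{L^2(T)}^2\le C\sum_iw_i|z_i|^2 \tag{2.2}$$

we obtain $\|Av\|_*\le C(\alpha'+\alpha\,\mathrm{Pe}_h)\|v\|_1$. So (H3) holds with

$$\sqrt\kappa\le C\,(\alpha'/\alpha+\mathrm{Pe}_h).$$

In particular, $\kappa$ stays bounded when the global Péclet number is of order $1/h$, whatever the streamlines.

**Example 2.2 :** On $\mathbb C=\mathbb R^2$, the map $\phi(u)=(1+\mathrm ib)|u|^{\ell-1}u$, $\ell>0$, is monotone when $b^2(\ell-1)^2\le4\ell$. It is not a gradient if $b\ne0$. For real $u$ and $b=0$ it is the test nonlinearity of CHAN-GLOWINSKI [1]. Obstacles and other convex constraints on the nodal values are covered by taking normal cones for the $\phi_i$.

### 2.3. Measure of the cost

A *nodal solve* takes $i\in I$, $r>0$ and $z\in\mathbb R^q$, and returns the unique $y$ such that $ry+\phi_i(y)\ni z$. This is our only access to $\phi$.

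We count separately the nodal solves, the evaluations of one $A_i$, and all other operations. Arithmetic is exact, and a random draw counts as one operation.

## 3. - A RANDOMIZED PENALTY-DUALITY ALGORITHM

### 3.1. Orientation

Let $G$ be a symmetric positive definite matrix indexed by $I$, acting on each of the $q$ components. Let $I$ be partitioned into $M$ non-empty sets, called *colours*. Throughout this section we assume that, for some $K,\Gamma\ge1$,

$$\langle G^{-1}v,v\rangle\le K\|v\|_1^2\qquad\forall v\in V_h, \tag{3.1}$$

$$\langle Gg,g\rangle\le\Gamma\|g\|_*^2\qquad\text{for every }g\text{ supported in one colour.} \tag{3.2}$$

By (3.1), $G$ dominates a discrete Green's matrix. With a single colour, $\Gamma$ would therefore be at least of order $h^{-2}$. When the colours are single vertices, (3.2) involves only the diagonal of $G$. The scaled diagonal of the Green's matrix is bounded for $d\ge3$ and logarithmic for $d=2$, and this is the origin of (1.2).

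### 3.2. Description of the algorithm

Define

$$\rho=\frac1{2L\Gamma},\qquad\delta=\frac1{\sqrt{\nu L\Gamma}},\qquad r_i=\frac{w_i}{\delta\Gamma},\qquad p=\frac\rho{\rho+\delta}.$$

Since $\rho/\delta=1/(2\sqrt{\kappa\Gamma})\le1/2$, we have

$$p\delta=(1-p)\rho,\qquad p\le\frac1{2\sqrt{\kappa\Gamma}},\qquad1-p\ge\frac23. \tag{3.3}$$

Let $v^0\in V_h$ be arbitrary and put $\lambda^0=f-A(v^0)$. Given $(v^n,\lambda^n)$, draw a colour $S$ uniformly. Then perform step (R) with probability $p$, and step (D) otherwise. All draws are independent. In both steps, $g_i=0$ for $i\notin S$.

**(R) Reaction step.** For $i\in S$, solve $r_iy_i+\phi_i(y_i)\ni r_iv_i^n+\lambda_i^n$ and put $g_i=r_i(v_i^n-y_i)$. Set

$$v^{n+1}=v^n-\delta\,Gg,\qquad\lambda^{n+1}=\lambda^n+g.$$

**(D) Diffusion step.** For $i\in S$, put $g_i=A_i(v^n)+\lambda_i^n-f_i$. Set

$$v^{n+1}=v^n-\rho\,Gg,\qquad\lambda^{n+1}=\lambda^n-\nu\rho\,g.$$

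**Remark 3.1 :** The nodal equation and the multiplier update in (R) have the form used in ALG2 of CHAN-GLOWINSKI [1]. The penalty $r_i=w_i\sqrt{\nu L/\Gamma}$ does not depend on $\phi$, and no linear system is solved.

### 3.3. Convergence of the algorithm

For a state $(v,\lambda)$ put $e=v-u$, $\eta=\lambda-\lambda^*$, and

$$\Lambda=\nu\langle G^{-1}e,e\rangle+L^{-1}\|\eta\|_*^2,\qquad\mathcal D=\mathcal E(v)+L^{-1}\|\eta\|_*^2 .$$

By (3.1) and (H2), $\Lambda\le K\mathcal D$.

**Lemma 3.1 :** *For every $n$,*

$$\mathbb E\,\Lambda^{n+1}\le\mathbb E\,\Lambda^n-\frac1{3\kappa\Gamma M}\,\mathbb E\,\mathcal D^n. \tag{3.4}$$

**Proof :** Fix the current state, and let $\Delta\Lambda$ denote the change of $\Lambda$ in one step.

*(i) The reaction step.* Using (3.2) and $L^{-1}=\nu\delta^2\Gamma$, we find

$$\begin{aligned}\Delta\Lambda&=-2\nu\delta\langle g,e\rangle+\nu\delta^2\langle Gg,g\rangle+L^{-1}\big(2\langle g,\eta\rangle_*+\|g\|_*^2\big)\\&\le2\nu\delta\big(-\langle g,e\rangle+\delta\Gamma\langle g,\eta+g\rangle_*\big).\end{aligned}$$

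For $i\in S$ we have $\lambda_i+g_i\in\phi_i(y_i)$ and $y_i-u_i=e_i-\delta\Gamma g_i/w_i$. The monotonicity of $\phi_i$ gives

$$(\eta_i+g_i)\cdot(e_i-\delta\Gamma g_i/w_i)\ge0 .$$

Summing over $i\in S$, we obtain $\Delta\Lambda\le2\nu\delta\sum_{i\in S}\eta_i\cdot e_i$. Hence the sum over all colours satisfies

$$\sum_S\Delta\Lambda\le2\nu\delta\,\langle\eta,e\rangle. \tag{3.5}$$

*(ii) The diffusion step.* Let $b=A(v)-A(u)$, so that $g$ is the restriction of $b+\eta$ to $S$. Using (3.2), $\rho\Gamma=1/(2L)$ and $\nu\rho\le1/2$, we find

$$\begin{aligned}\Delta\Lambda&=-2\nu\rho\langle g,e\rangle+\nu\rho^2\langle Gg,g\rangle+L^{-1}\big(-2\nu\rho\langle g,\eta\rangle_*+\nu^2\rho^2\|g\|_*^2\big)\\&\le\nu\rho\Big(-2\langle g,e\rangle+L^{-1}\big(\|g\|_*^2-2\langle g,\eta\rangle_*\big)\Big).\end{aligned}$$

Summation over the colours replaces $g$ by $b+\eta$ in the last line. We have

$$\|b+\eta\|_*^2-2\langle b+\eta,\eta\rangle_*=\|b\|_*^2-\|\eta\|_*^2 .$$

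Also $\langle b,e\rangle=\mathcal E(v)$, and $\|b\|_*^2\le L\,\mathcal E(v)$ by (H3). Therefore

$$\sum_S\Delta\Lambda\le-\nu\rho\,\mathcal D-2\nu\rho\,\langle\eta,e\rangle. \tag{3.6}$$

*(iii) The average.* Multiply (3.5) by $p/M$ and (3.6) by $(1-p)/M$, and add. The terms $\langle\eta,e\rangle$ cancel by (3.3). Since $(1-p)\nu\rho\ge1/(3\kappa\Gamma)$, we obtain (3.4). ∎

**Theorem 3.1 :** *Assume (H2), (H3), (3.1) and (3.2), and let $0<\varepsilon\le1/8$. Put $n_0=3K\kappa\Gamma M$ and $n=\lceil2n_0\ln(1/\varepsilon)\rceil$. Draw $n^*$ uniformly in $\{n,\dots,2n-1\}$, independently of the other draws. Then*

$$\mathbb E\,\mathcal E(v^{n^*})\le\varepsilon^2\,\mathcal E(v^0).$$

**Proof :** We have $\eta^0=A(u)-A(v^0)$. So (H3) gives $\mathcal D^0\le2\mathcal E(v^0)$, and hence $\Lambda^0\le2K\mathcal E(v^0)$. From (3.4) and $\Lambda\le K\mathcal D$ we get $\mathbb E\Lambda^n\le e^{-n/n_0}\Lambda^0$. Summing (3.4) from $n$ to $2n-1$ then yields

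$$\mathbb E\,\mathcal D^{n^*}\le\frac{3\kappa\Gamma M}n\,\mathbb E\Lambda^n\le\frac{2n_0}n\,e^{-n/n_0}\,\mathcal E(v^0)\le\varepsilon^2\,\mathcal E(v^0).$$

Since $\mathcal E\le\mathcal D$, the theorem follows. ∎

## 4. - CONSTRUCTION OF THE PRECONDITIONER AND OF THE COLOURS

### 4.1. Definition of $G$

Let $\psi(x)=\prod_{l=1}^d(1-|x^{(l)}|)_+$, and put $\psi_{k,z}(x)=\psi(2^kx-z)$ for $k\ge0$, $z\in\mathbb Z^d$.

A *cube of level $k$* is a set $2^{-k}(a+[0,1)^d)$ with $a\in\mathbb Z^d$. On such a cube, the only non-zero functions $\psi_{k,z}$ are those attached to its corners. They are multilinear there, and their sum is $1$.

For $i,j\in I$ define

$$G_{ij}=w_i^{-1}\mathbf 1_{i=j}+\sum_{k=0}^{\min(k_i,k_j)}2^{k(d-2)}\sum_z\psi_{k,z}(x_i)\,\psi_{k,z}(x_j).$$

With the notation $g^{k,z}=\sum_{i\in I,\ k_i\ge k}\psi_{k,z}(x_i)g_i$, we have

$$\langle Gg,g\rangle=\|g\|_*^2+\sum_{k,z}2^{k(d-2)}|g^{k,z}|^2 . \tag{4.1}$$

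Thus $G$ is positive definite. The Cartesian grids are fitted neither to the mesh nor to the boundary conditions.

**Lemma 4.1 :** *Inequality (3.1) holds with $K=C$.*

**Proof :** It is enough to treat $q=1$.

*(i) Reduction to a decomposition.* Suppose that

$$v_i=b_i+\sum_{k=0}^{k_i}\sum_zc_{k,z}\,\psi_{k,z}(x_i)\qquad\forall i\in I. \tag{4.2}$$

Then $\langle g,v\rangle=\sum_ig_ib_i+\sum_{k,z}c_{k,z}g^{k,z}$. Taking $g=G^{-1}v$, and using (4.1) and the Cauchy-Schwarz inequality, we get

$$\langle G^{-1}v,v\rangle\le\sum_iw_ib_i^2+\sum_{k,z}2^{-k(d-2)}c_{k,z}^2. \tag{4.3}$$

Extend $v$ to $\mathbb R^d$ so that $\|v\|_{H^1(\mathbb R^d)}\le C\|v\|_1$. Let $\bar v_{k,z}$ be its mean over the cube of side $2^{-k}$ centred at $2^{-k}z$. Put $P_kv=\sum_z\bar v_{k,z}\psi_{k,z}$ and $P_{-1}v=0$. Since the grids are nested,

$$P_kv-P_{k-1}v=\sum_zc_{k,z}\psi_{k,z},\qquad c_{k,z}=\bar v_{k,z}-(P_{k-1}v)(2^{-k}z).$$

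So (4.2) holds with $b_i=v_i-(P_{k_i}v)(x_i)$.

*(ii) Estimate of the $c_{k,z}$.* Clearly $\sum_zc_{0,z}^2\le\|v\|_{L^2(\mathbb R^d)}^2$.

Let $k\ge1$. The linear functional $c_{k,z}$ involves only the cube $Q_{k,z}$ of side $2^{2-k}$ centred at $2^{-k}z$, and it vanishes on affine functions. For a function $\varphi$, the Cauchy-Schwarz inequality and the Bramble-Hilbert lemma therefore give the two bounds

$$2^{-kd}c_{k,z}(\varphi)^2\le C\|\varphi\|_{L^2(Q_{k,z})}^2,\qquad2^{-kd}c_{k,z}(\varphi)^2\le C\,2^{-4k}\|D^2\varphi\|_{L^2(Q_{k,z})}^2 .$$

Apply the first to the part of $v$ with frequencies $|\xi|>2^k$, and the second to the remaining part. For fixed $k$ the cubes $Q_{k,z}$ have bounded overlap, so

$$\sum_z2^{-k(d-2)}c_{k,z}^2\le C\int\min\big(4^k,\,4^{-k}|\xi|^4\big)\,|\hat v(\xi)|^2d\xi .$$

Since $\sum_k\min(4^k,4^{-k}|\xi|^4)\le C|\xi|^2$, the last sum in (4.3) is at most $C\|v\|_1^2$.

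*(iii) Estimate of the $b_i$.* Put $t_i=h_i^{1-d/2}\|\nabla v\|_{L^2(B_i)}$. By Poincaré's inequality, the means of $v$ over two subsets of $B_i$ of volume at least $ch_i^d$ differ by at most $Ct_i$.

The number $(P_{k_i}v)(x_i)$ is a convex combination of means over cubes of side $h_i$ contained in $B_i$. Let $T$ be a simplex at $x_i$. Then $|T\cap B_i|\ge ch_i^d$. As $v$ is affine on $T$, its mean over $T\cap B_i$ differs from $v_i$ by at most $Ct_i$.

It follows that $w_ib_i^2\le C\|\nabla v\|_{L^2(B_i)}^2$. We conclude by (2.1) and (4.3). ∎

### 4.2. Definition of the colours

For $X\subset I$, let $\mathcal Q(X)$ be the set of all cubes which, for some $i\in X$, contain $x_i$ and have level at most $k_i$. These cubes form a tree. We shall see that one step on the colour $S$ costs $O(q|\mathcal Q(S)|)$ operations.

A colour must therefore be sparse enough for (3.2), but clustered enough for its vertices to share most of their ancestors. For $d\ge3$, Cantor sets of dimension $1/2$ meet both requirements.

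**Case $d=2$.** The colours are the single vertices, and $\Gamma=1+J$.

**Case $d\ge3$.** We take $\Gamma=12$. Let $2^{-k_i}(a+[0,1)^d)$ be the cube of level $k_i$ containing $x_i$. By (2.1), it contains no other vertex. Number the binary digits of the first coordinate $a_1$ by $0,1,2,\dots$, starting from the least significant. Let $a'$ be obtained from $a$ by setting the odd-numbered digits of $a_1$ to zero. Two vertices have the same colour when they have the same pair $(k_i,a')$.

**Lemma 4.2 :** *Inequality (3.2) holds. Moreover*

$$\sum_S|\mathcal Q(S)|\le\begin{cases}NJ&\text{if }d=2,\\ CN(1+\mu)&\text{if }d\ge3.\end{cases} \tag{4.4}$$

**Proof :** If $d=2$, then $w_i=1$, $G_{ii}\le k_i+2\le1+J$ and $|\mathcal Q(\{i\})|\le J$. This proves both assertions. Assume now that $d\ge3$.

*(i) Proof of (3.2).* Let $S$ be a colour whose vertices have $k_i=l$, and put $w=2^{-l(d-2)}$. A cube of level $k=l-t$ fixes all digits of $a$ numbered $t$ or more. It therefore contains at most $2^{\lfloor t/2\rfloor}$ vertices of $S$.

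For $i,j\in S$, the sum $\sum_z\psi_{k,z}(x_i)\psi_{k,z}(x_j)$ is at most $1$. It vanishes unless the cubes of level $k$ containing $x_i$ and $x_j$ have a common corner. Since $a_2,\dots,a_d$ are constant on $S$, this leaves at most three cubes for $x_j$ when $i$ is given. Hence

$$\sum_{j\in S}G_{ij}\le w^{-1}\Big(1+3\sum_{t\ge0}2^{-t(d-2)}2^{t/2}\Big)\le12\,w^{-1}.$$

The matrix $(G_{ij})_{i,j\in S}$ is symmetric with non-negative entries. Its norm is thus at most $12/w$, which is (3.2).

*(ii) Proof of (4.4).* Let $N_l$ be the number of $i\in I$ with $k_i=l$. Consider the pairs formed by a colour of level $l$ and a cube of level $l-t$ which meets it.

There are at most $N_l$ such pairs. Each is determined by the $dl$ digits of $a$, with $\lfloor t/2\rfloor$ of them omitted. So there are also at most $2^{dl-\lfloor t/2\rfloor}$ of them.

Let $l_0$ be the least integer with $2^{dl_0}\ge N$. Use the first bound for $t<4d(l-l_0)_+$ and the second for the other $t$. This gives

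$$\sum_S|\mathcal Q(S)|\le4d\sum_{i\in I}(k_i-l_0)_++4\sum_{l\ge0}2^{dl_0-d|l-l_0|}.$$

The last term is at most $CN$. Also $d(k_i-l_0)_+\le\log_2^+\big(1/(Nh_i^d)\big)$, and $h_i^d$ is comparable with the volume of any simplex at $x_i$. Hence the first term is at most $CN(1+\mu)$. ∎

## 5. - COST OF THE ALGORITHM

### 5.1. Implementation

The vector $Gg$ is in general full, and it is never formed. We store $\lambda^n$ by its nodal values and $v^n$ in the form (4.2), starting from $b=v^0$, $c=0$. Only the coefficients attached to corners of cubes of $\mathcal Q(I)$ are needed.

Let $S^+$ consist of $S$ and its neighbours in $I$. The colours, the trees $\mathcal Q(S)$ and $\mathcal Q(S^+)$, and the addresses of the corner coefficients depend only on the mesh and on $I$. They are computed once, in $CNJ$ operations, by inserting the vertices digit by digit into search trees.

**Lemma 5.1 :** *Under (H1), a step on the colour $S$ requires either $|S|$ nodal solves or $|S|$ evaluations of an $A_i$, and at most $Cq|\mathcal Q(S)|$ other operations.*

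**Proof :** *(i) Reading $v$.* By (H1), the step uses $v$ only on $S^+$.

On a cube of level $k$, the function $\sum_{k'\le k}\sum_zc_{k',z}\psi_{k',z}$ is multilinear. Its corner values are found by interpolating those of the parent cube and adding the $c_{k,z}$. One descent through $\mathcal Q(S^+)$ thus gives $v$ on $S^+$ in $Cq|\mathcal Q(S^+)|$ operations.

If $j$ is a neighbour of $i$, then $|x_j-x_i|\le Ch_i$ and $|k_j-k_i|\le C$. So for $k\le k_i$, the cube of level $k$ containing $x_j$ is one of at most $C$ cubes around the one containing $x_i$. The levels $k>k_i$ add at most $C$ cubes for each $i\in S$. Hence $|\mathcal Q(S^+)|\le C|\mathcal Q(S)|$.

*(ii) Updating $v$.* To subtract $\tau Gg$ from $v$, we subtract $\tau g_i/w_i$ from $b_i$ and $\tau2^{k(d-2)}g^{k,z}$ from $c_{k,z}$.

For a cube $Q\in\mathcal Q(S)$ of level $k$, consider the $2^d$ sums $\sum_{i\in S,\ x_i\in Q}\psi_{k,z}(x_i)g_i$ attached to its corners. Unless $Q$ is a leaf, they are fixed linear combinations of the same sums for its children, because $\psi_{k,z}$ is multilinear on each child. One ascent through $\mathcal Q(S)$ therefore gives all the non-zero $g^{k,z}$. ∎

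### 5.2. The main result

**Theorem 5.1 :** *Consider $(P_h)$ on a shape regular mesh, under (H1)-(H3), with arbitrary maximal monotone $\phi_i$. Let $v^0\in V_h$ and $0<\varepsilon\le1/8$. The algorithm of Sec. 3.2, with the choices of Section 4, returns $v\in V_h$ such that*

$$\nu\,\mathbb E\|v-u\|_1^2\le\mathbb E\,\mathcal E(v)\le\varepsilon^2\,\mathcal E(v^0).$$

*After a preprocessing of the mesh in $CNJ$ operations, its expected cost is at most $CN\ln(1/\varepsilon)$ times the entries of the following table.*

| | nodal solves | evaluations of an $A_i$ | other operations |
|---|---|---|---|
| $d\ge3$ | $\sqrt\kappa$ | $\kappa$ | $q\kappa(1+\mu)$ |
| $d=2$ | $\sqrt{\kappa J}$ | $\kappa J$ | $q\kappa J^2$ |

*The constant $C$ depends only on $\Omega$ and on the shape regularity.*

**Proof :** By Lemmas 4.1 and 4.2, Theorem 3.1 applies. It gives the error estimate for $v=v^{n^*}$, after fewer than $2n\le C\kappa\Gamma M\ln(1/\varepsilon)$ steps.

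By Lemma 5.1, one step uses on average at most

- $pN/M$ nodal solves,
- $N/M$ evaluations,
- $CqM^{-1}\sum_S|\mathcal Q(S)|$ other operations.

The table follows from (3.3) and (4.4). The initialization and the final reading of $v$ cost at most $N$ evaluations and $Cq\sum_S|\mathcal Q(S)|$ operations, which is within the same bounds. ∎

**Remark 5.1 :** Let $0<\chi<1$ and run the algorithm with $\varepsilon\sqrt\chi$ in place of $\varepsilon$. By Markov's inequality, $\mathcal E(v)\le\varepsilon^2\mathcal E(v^0)$ with probability at least $1-\chi$.

**Remark 5.2 :** If $\phi_i$ expresses a constraint, the vectors $y_i$ satisfy it exactly. The iterates $v^n$ need not.

## 6. - A LOWER BOUND FOR ALL METHODS

### 6.1. Statement of the result

We now consider any measurable procedure, deterministic or randomized, which knows the mesh, $q$, $A$ and $f$. It has unlimited computing power, but learns about $\phi$ only through nodal solves, for which it chooses $i$, $r$ and $z$ adaptively.

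We call the procedure *$\varepsilon$-accurate* if its output satisfies $\mathbb E\,\mathcal E(v)\le\varepsilon^2\mathcal E(0)$ for every maximal monotone $\phi$.

In this section the mesh is quasi-uniform of size $h$, and $I$ consists of the interior vertices. Constants may also depend on the quasi-uniformity. As before $\Gamma=12$ for $d\ge3$, while for $d=2$ the number $\Gamma=1+J$ is of order $\log N$.

**Theorem 6.1 :** *There exist $N_0,\kappa_0,c>0$ with the following property. Let $N\ge N_0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/8$. Then there are an integer $q$, a vector $f$, and a symmetric linear $A$ satisfying (H1)-(H3) with $L/\nu=\kappa$, such that every $\varepsilon$-accurate procedure makes, for some $\phi$, an expected number of nodal solves at least*

$$c\,\sqrt{\kappa\Gamma}\;N\ln(1/\varepsilon).$$

*If $d=2$, the bound $c\sqrt{\log N}\,N\ln(1/\varepsilon)$ holds, for suitable $q$ and $f$, when $A$ is the discrete Dirichlet Laplacian.*

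### 6.2. Proof of Theorem 6.1

*(i) The operator.* Fix a ball $B(x_0,3r_0)\subset\Omega$. The vertex degrees are bounded. So for $N$ large there is a set $\mathcal P$ of at least $cN$ pairwise disjoint edges in $B(x_0,r_0)$.

For $s\ge0$ and scalar $v$ put

$$a(v,v)=\int_\Omega|\nabla v|^2dx+s\,h^{d-2}\sum_{\{i,j\}\in\mathcal P}(v_i-v_j)^2,$$

and let $A$ be the matrix of $a$, acting on each component.

Hypothesis (H1) is clear, and (H2) holds with $\nu=c$ by Poincaré's inequality. By (2.2), $A\le C(1+s)\operatorname{diag}(w_i)$. Since $A$ is symmetric, this implies (H3), and we may take $L/\nu=C_1(1+s)$.

For the first assertion we choose $s$ so that $C_1(1+s)=\kappa$. For the second we take $s=0$.

*(ii) The two ends of an edge.* Let $Z$ be the inverse of the scalar matrix $A$, and let $\{i,j\}\in\mathcal P$. Then

$$Z_{ii}+Z_{jj}-2Z_{ij}=\max_{v\neq0}\frac{(v_i-v_j)^2}{a(v,v)}\le\frac{Ch^{2-d}}{1+s}. \tag{6.1}$$

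We claim that

$$Z_{ii}=\max_{v\ne0}\frac{v_i^2}{a(v,v)}\ge c\,\Gamma h^{2-d}, \tag{6.2}$$

and likewise for $j$.

If $d\ge3$, take $v=1$ at $x_i,x_j$ and $v=0$ at the other vertices.

If $d=2$, take the nodal values of $\ln^+\big(r_0/(h+|x-x_i|)\big)$. Then give to both ends of each edge of $\mathcal P$ the value at one of them. Along a mesh edge at distance $\varrho$ from $x_i$, the resulting $v$ varies by at most $Ch/(h+\varrho)$. Hence $a(v,v)\le C\ln(1/h)$, whereas $v_i\ge c\ln(1/h)$. This proves (6.2).

Put $\gamma=Z_{ij}/\sqrt{Z_{ii}Z_{jj}}<1$. The left side of (6.1) is at least $2(1-\gamma)\sqrt{Z_{ii}Z_{jj}}$. Therefore

$$1-\gamma\le\bar\omega^2/4,\qquad\text{where }\ \bar\omega=C_2\big((1+s)\Gamma\big)^{-1/2}.$$

We choose $N_0$ and $\kappa_0$ so that $\bar\omega\le1/2$ in both assertions. Then $\gamma\ge1/2$, and we define $\omega>0$ by $\cosh\omega=1/\gamma$. Since $\omega^2/2\le(1-\gamma)/\gamma$, we have $\omega\le\bar\omega$.

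Let $t$ be the integer part of $\ln(1/\varepsilon)/(4\bar\omega)$. This quotient exceeds $1$, so

$$t\ge\frac{\ln(1/\varepsilon)}{8\bar\omega},\qquad e^{-2(t+1)\omega}>\varepsilon. \tag{6.3}$$

*(iii) A chain attached to an edge.* Let $m>t$, $b>0$ and $\zeta\ge0$. Let the scalar finite element functions $U_0,\dots,U_m$ minimize$$\frac12\sum_{k=0}^ma(U_k,U_k)-b\,U_0(x_j)$$

under the following constraints for $1\le k\le m$:

$$|(U_{k-1}-U_k)(x_i)|\le\zeta\ \ (k\text{ odd}),\qquad|(U_{k-1}-U_k)(x_j)|\le\zeta\ \ (k\text{ even}).$$

Put $T_k=\sum_{l=k}^ma(U_l,U_l)$.

The minimum of $a(v,v)$ for prescribed $v_i,v_j$ is given by the inverse of the corresponding $2\times2$ block of $Z$. It equals $X_i^2+X_j^2-2\gamma X_iX_j$, where $X_l=v_l/\sqrt{(1-\gamma^2)Z_{ll}}$.

Suppose first that $\zeta=0$. The two rescaled values of $U_k$ can then be named $\xi_k,\xi_{k+1}$, with even indices at $x_j$ and odd indices at $x_i$. The optimality conditions include

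$$2\xi_k=\gamma(\xi_{k-1}+\xi_{k+1})\quad(1\le k\le m),\qquad\xi_{m+1}=\gamma\xi_m .$$

Thus $\xi_k$ is a non-zero constant times $\cosh((m+1-k)\omega)$. Summation by parts gives $T_k=\xi_k(\xi_k-\gamma\xi_{k+1})$. Consequently

$$\frac{T_{t+1}}{T_0}=\frac{\sinh(2(m-t)\omega)}{\sinh(2(m+1)\omega)}\longrightarrow e^{-2(t+1)\omega}\qquad(m\to\infty).$$

The minimizer is continuous in $\zeta$ at $0$. By (6.3), we may fix $m$ and then $\zeta>0$ so that $T_{t+1}>\varepsilon T_0$. Multiplying $b$ and $\zeta$ by a common factor, we arrange that

$$T_0=1,\qquad T_{t+1}>\varepsilon. \tag{6.4}$$

*(iv) A random nonlinearity.* Write $\mathbb R^q=(\mathbb R^{q_0})^{\mathcal P}$, with one block for each edge. The integer $q_0$ will be chosen large.

In the block of $P=\{i,j\}$, let $o_0$ be the first basis vector. Let $o_1,\dots,o_m$ be a uniformly random orthonormal family in $o_0^\perp$. The families of different edges are independent. Choose $R$ so that $R^2\ge\sum_kU_k(x_i)^2+\sum_kU_k(x_j)^2$, and define

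$$\mathcal K_i=\{y\in\mathbb R^{q_0}:\ |y|\le R,\ \ |y\cdot(o_{k-1}-o_k)|\le\zeta\ \text{ for all odd }k\in[1,m]\}.$$

Define $\mathcal K_j$ in the same way with even $k$.

Let $\phi_i$ be the normal cone to the set of vectors of $\mathbb R^q$ whose block $P$ lies in $\mathcal K_i$, and define $\phi_j$ similarly. At the vertices not covered by $\mathcal P$, take $\phi=0$. The block $P$ of $f$ is $b\,o_0$ at $x_j$ and zero elsewhere, so $f$ is not random.

The problem $(P_h)$ splits into one convex minimization for each block. The function $\sum_kU_ko_k$ is the minimizer without the constraints $|y|\le R$, and it satisfies them. It is therefore the block $P$ of $u$. By (6.4), $\mathcal E(0)=|\mathcal P|$.

A nodal solve at $x_i$ projects the block $P$ of $z/r$ onto $\mathcal K_i$ and leaves the other blocks unchanged.

*(v) What $t$ nodal solves can reveal.* Fix $P$, and let $n_P$ be the number of nodal solves made at its two ends. Condition on the random choices of the procedure and on the families of the other edges.

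Consider a modified run. For $n\le t$, the $n$-th solve at an end of $P$ is answered with the constraints of index $k>n$ omitted. If this run requests a further solve at $P$, or does not stop, its output is defined to be $0$. By induction, the $n$-th request is a function of $o_1,\dots,o_{n-1}$, and the output $\hat v$ is a function of $o_1,\dots,o_t$.

Let $n'\in\{n-1,n\}$ be odd if the $n$-th request is at $x_i$, and even if it is at $x_j$. The block $P$ of the answer is a vector $y$, with $|y|\le R$, determined by $o_1,\dots,o_{n'}$. The omitted constraints have index at least $n'+2$, so they involve only vectors $o_k$ with $k>n'$.

Given $o_1,\dots,o_{n'}$, each of these vectors is uniform on the unit sphere of a space of dimension at least $q_0-m$. The conditional mean of $(y\cdot o_k)^2$ is thus at most $R^2/(q_0-m)$. By Chebyshev's inequality, some answer violates an omitted constraint with probability at most

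$$\frac{4tmR^2}{\zeta^2(q_0-m)}.$$

We fix $q_0$ so that this is at most $1/8$ for every $P$. If there is no violation, all the answers are the true projections. If in addition $n_P\le t$, the true and modified runs coincide.

Given $o_1,\dots,o_t$, the law of $(o_k)_{k>t}$ is invariant under a simultaneous change of sign. With probability at least $1/2$, the block $\hat v^P$ therefore satisfies

$$a\Big(\hat v^P-\sum_{k\le t}U_ko_k,\ \sum_{k>t}U_ko_k\Big)\le0,$$

where $a$ is summed over the components. This implies $a(\hat v^P-u^P,\hat v^P-u^P)\ge T_{t+1}$. For the true output $v$ we deduce

$$\mathbb P\big(a(v^P-u^P,v^P-u^P)\ge T_{t+1}\big)\ge\frac38-\mathbb P(n_P>t). \tag{6.5}$$

*(vi) End of the proof.* Suppose that the expected number of nodal solves is at most $t|\mathcal P|/4$ for every $\phi$. Then $\sum_P\mathbb P(n_P>t)\le|\mathcal P|/4$. Summing (6.5) over $P$ and using (6.4), we obtain, on average over the random $\phi$,

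$$\mathbb E\,\mathcal E(v)>\frac\varepsilon8\,|\mathcal P|\ge\varepsilon^2\,\mathcal E(0).$$

So the procedure is not $\varepsilon$-accurate. By (6.3), $t|\mathcal P|/4\ge c\sqrt{(1+s)\Gamma}\,N\ln(1/\varepsilon)$, which proves both assertions. ∎

## 7. - CONCLUSION

Theorems 5.1 and 6.1 lead to the following statements.

(i) Let $d\ge3$ and let the mesh be quasi-uniform or algebraically graded. For bounded $q$, ellipticity ratio and cell Péclet number, and after preprocessing, each digit costs $O(N)$ expected operations and nodal solves. This holds for every maximal monotone nonlinearity and every starting vector.

(ii) On fine quasi-uniform meshes and for $\kappa\ge\kappa_0$, (1.2) is the exact order of the number of nodal solves per digit that can be guaranteed uniformly in $\phi$ and $q$.

(iii) The lower bound uses a $q$ depending on $N$, $\kappa$ and $\varepsilon$. It does not exclude better methods for fixed $q$. We also do not claim that the other two columns of the table are optimal in $\kappa$ or $J$, and we do not decide whether a deterministic method can attain (1.2).

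## REFERENCES

ARJEVANI Y., SHAMIR O. [1] Communication complexity of distributed convex learning and optimization, NIPS 2015.

BADEA L. [1] Global convergence rate of a standard multigrid method for variational inequalities, IMA J. Numer. Anal. 34 (2014).

BECKER R., BRUNNER M., INNERBERGER M., MELENK J.M., PRAETORIUS D. [1] Cost-optimal adaptive iterative linearized FEM for semilinear elliptic PDEs, arXiv:2211.04123.

BRAMBLE J.H., PASCIAK J.E., XU J. [1] Parallel multilevel preconditioners, Math. Comp. 55 (1990).

BREZIS H. [1] *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

CHAN T.F., GLOWINSKI R. [1] Finite element approximation and iterative solution of a class of mildly non-linear elliptic equations, Stanford University report, 1978.

CHEN L., PENG R., WANG D. [1] $\ell_2$-norm flow diffusion in near-linear time, arXiv:2105.14629.

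COHEN M.B., KELNER J., KYNG R., PEEBLES J., PENG R., RAO A.B., SIDFORD A. [1] Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, arXiv:1811.10722.

CONDAT L., RICHTÁRIK P. [1] RandProx: primal-dual optimization algorithms with randomized proximal updates, ICLR 2023.

DEFAZIO A. [1] A simple practical accelerated method for finite sums, NIPS 2016.

GISELSSON P., BOYD S. [1] Linear convergence and metric selection for Douglas-Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

GRASEDYCK L., WANG L., XU J. [1] A nearly optimal multigrid method for general unstructured grids, Numer. Math. 134 (2016).

GRÄSER C., KORNHUBER R. [1] Multigrid methods for obstacle problems, J. Comput. Math. 27 (2009).

KELNER J., ORECCHIA L., SIDFORD A., ZHU Z.A. [1] A simple, combinatorial algorithm for solving SDD systems in nearly-linear time, STOC 2013.

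LIONS P.L., MERCIER B. [1] Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979).

MISHCHENKO K., MALINOVSKY G., STICH S., RICHTÁRIK P. [1] ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, ICML 2022.

OSWALD P. [1] *Multilevel Finite Element Approximation*, Teubner, 1994.

PAPADOPOULOS I.P.A., BRUBECK P.D. [1] Preconditioning proximal Galerkin: mesh and degree robust solvers for variational inequalities, arXiv:2610.13591.

PARK J. [1] Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: convergence rate independent of nonlinearity, arXiv:2308.09997.

STROHMER T., VERSHYNIN R. [1] A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).

TAI X.-C. [1] Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, Numer. Math. 93 (2003).

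WOODWORTH B., SREBRO N. [1] Tight complexity bounds for optimizing composite objectives, NIPS 2016.

[SC] A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.
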